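# A short proof of the oracle property of FLAME in high-dimensional function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Parodi and Reimherr that the FLAME estimator selects the correct predictors and has asymptotically normal projections. The proof compares the target function at its minimizer with its values at two explicit competitors. It needs no subgradients, restricted problem or dual certificate, and its only probabilistic estimate is a union bound. The same comparison gives the rate of the preliminary estimate, which the original proof imports, and a third competitor gives the strong oracle property. We also resolve an ambiguity in the hypotheses. If the irrepresentable condition is read in the usual $\ell_\infty$ operator norm, the theorem holds as stated. If it is read in the Euclidean operator norm, the theorem is false without a further hypothesis, and we prove it under the one that the original proof uses implicitly.

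## 1 Introduction

A penalized regression method has the oracle property when it asymptotically performs as well as least squares on the true predictors. With functional outcomes, this property can appear much harder to establish than with scalar ones, especially when the fit and the penalty are measured in inequivalent norms. That is the situation for FLAME (Parodi and Reimherr, 2018), which fits data in a Hilbert space $\mathbb H$ and penalizes in a smaller space $\mathbb K$. This work shows that the theory of FLAME requires little more than the triangle inequality.

Barber et al. (2017) introduced the function-on-scalar lasso, FSL, and found its rate under a restricted eigenvalue condition. Oracle properties were then obtained through Hilbert space subgradients by Fan and Reimherr (2017), Parodi and Reimherr (2018), and Mirshani and Reimherr (2019). The original proof for FLAME, the only one we know, solves the subgradient equations on the true support and bounds four failure events separately. It imports both the FSL rate and a sharp Gaussian concentration inequality.

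The work closest to ours concerns scalar outcomes. Tropp (2004) used the pseudoinverse to move coefficients onto the true support in noiseless basis pursuit, and our first competitor adapts that idea; see Tropp (2006) for noisy data. Van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) use the same projection, starting from the subgradient equations, and van de Geer et al. (2011) give a weighted version. Zhou et al. (2009) showed that an accurate preliminary estimate can replace the irrepresentable condition for the adaptive lasso. The bound (6) below appears in their paper.

Our contribution is a proof of the FLAME theorem from one deterministic lemma, with two parts.

- Moving the coefficients of the null predictors onto the true predictors strictly lowers the target function. Hence no null predictor is selected.
- Perturbing the minimizer along a line bounds its distance to the oracle estimate. This one bound gives both retention of the true predictors and normality.

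The norm in the penalty is never differentiated, so the mismatch between $\mathbb H$ and $\mathbb K$ causes no difficulty. Taking $\mathbb K=\mathbb H$, the same lemma also handles FSL.

Section 2 defines the model and the estimator. Section 3 states the results and discusses their hypotheses. All proofs are in the supplemental material. Numbered results of Parodi and Reimherr refer to their preprint.

## 2 Background and Methodology

Let $\mathbb H$ be a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix a compact, self-adjoint, nonnegative operator $K\ne0$, with an orthonormal basis of eigenfunctions $v_j$ and eigenvalues $\theta_j$, the largest being $\theta_1$. The space $\mathbb K$ consists of those $x\in\mathbb H$ for which

$$\|x\|_{\mathbb K}^2=\sum_j \frac{\langle x,v_j\rangle^2}{\theta_j}<\infty\qquad(0/0=0).$$

In particular, $\|Kx\|_{\mathbb K}^2=\langle Kx,x\rangle$ for every $x\in\mathbb H$. We use the same symbols for the Hilbert norms on product spaces, and $|\cdot|$ for the Euclidean norm. A real matrix acts on vectors with entries in $\mathbb H$ or $\mathbb K$, and its operator norm there equals its Euclidean operator norm.

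**Assumption 1** *The outcome $Y\in\mathbb H^N$ satisfies $Y=\mathbf X\beta^\star+\varepsilon$. The matrix $\mathbf X\in\mathbb R^{N\times I}$ is deterministic, with columns $x_i$ standardized so that $|x_i|^2=N$. The errors $\varepsilon_1,\dots,\varepsilon_N$ are i.i.d. centered Gaussian elements of $\mathbb H$ with a fixed covariance operator $C$. The support of $\beta^\star$ is $\mathcal S=\{1,\dots,I_0\}$, and $\mathbf X=(\mathbf X_1\ \mathbf X_2)$ is partitioned accordingly.*

To exclude degenerate cases we take $I\ge2$, $I_0\ge1$ and $C\neq0$. The FLAME estimate $\hat\beta$ minimizes, over $\mathbb K^I$,

$$L(\beta)=\frac1{2N}\|Y-\mathbf X\beta\|^2+\sum_{i=1}^I\lambda_i\|\beta_i\|_{\mathbb K},\tag{1}$$

where $\lambda_i=\lambda/\|\tilde\beta_i\|$ and $\tilde\beta$ is a preliminary estimate. An infinite $\lambda_i$ forces $\beta_i=0$, with the convention $\infty\cdot0=0$. In the theory of Parodi and Reimherr, $\tilde\beta$ is the FSL estimate. This is the minimizer of (1) with $\mathbb K$ replaced by $\mathbb H$ and every $\lambda_i$ replaced by a single $\mu>0$.

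Both target functions are convex, continuous and coercive on the subspace where they are finite, so minimizers exist. Our results hold for any measurable choice of them.

## 3 Theoretical Properties

Put $\hat\Sigma_{11}=N^{-1}\mathbf X_1^\top\mathbf X_1$ and $\hat\Sigma_{21}=N^{-1}\mathbf X_2^\top\mathbf X_1$, and let

$$b_N=\min_{i\in\mathcal S}\|K\beta_i^\star\|_{\mathbb K},\qquad \zeta=\sqrt{\log(I)/N}.$$

Limits are taken as $N\to\infty$, and $a\ll b$ means $a/b\to0$. In this notation the conditions of Parodi and Reimherr are as follows.

**Assumption 2**

1. ***Minimum Signal:*** $b_N\gg I_0\zeta$.
2. ***Tuning Parameter:*** $\sqrt{I_0}\,\zeta^2\ll\lambda\ll b_N/\sqrt{I_0N}$.
3. ***Design Matrix:*** *the eigenvalues of $\hat\Sigma_{11}$ lie in $[1/\nu,\nu]$ for a fixed $\nu\ge1$.*
4. ***Irrepresentable Condition:*** *$\|\hat\Sigma_{21}\hat\Sigma_{11}^{-1}\|_{op}\le\phi$ for a fixed $\phi<1$.*

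The original statement leaves two things unspecified. The first is the FSL tuning parameter. We allow any $\mu$ such that

$$\mu\ge c_0\zeta,\qquad N\mu^2\to\infty,\qquad \sqrt{I_0}\,\mu\ll m_N:=\min\Big\{\frac{b_N}{\sqrt{I_0}},\frac\lambda\zeta\Big\},\tag{2}$$

where $c_0$ is a constant given in the proof. Assumptions 2.1 and 2.2 imply $\sqrt{I_0}\,\zeta\ll m_N$, so such a $\mu$ always exists. When $I\to\infty$, the standard choice $\mu=c\zeta$ qualifies for every $c\ge c_0$.

The second is the operator norm in Assumption 2.4. That assumption matters only through the preliminary estimate, and we cover three cases.

**(a)** $\tilde\beta$ is the FSL estimate, tuned as in (2), and Assumption 2.4 holds in the $\ell_\infty$ operator norm, that is, the largest absolute row sum.

**(b)** $\tilde\beta$ is the FSL estimate, tuned as in (2), and for a fixed $\alpha>0$ we have $\|\mathbf X\Delta\|^2\ge\alpha N\|\Delta\|^2$ for all $\Delta\in\mathbb H^I$ with $\sum_{j\notin\mathcal S}\|\Delta_j\|\le3\sum_{i\in\mathcal S}\|\Delta_i\|$.

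**(c)** $\tilde\beta$ is any estimate with $\max_{i\le I}\|\tilde\beta_i-\beta_i^\star\|=O_P(\sqrt{I_0}\,\zeta)$.

Case (a) is the original statement, with the condition of Zhao and Yu (2006) in its usual form, uniform over signs. Case (c) is the rate that the original proof takes as input (its Lemma 3 and Step 3). Case (b) is the restricted eigenvalue condition assumed by Barber et al. (2017), from whom that rate is quoted. Cases (b) and (c) do not need Assumption 2.4 in any norm.

**Theorem 1** *Suppose that Assumptions 1 and 2.1–2.3 hold, together with one of (a), (b), (c). Then:*

1. *The support of $\hat\beta$ equals $\mathcal S$ with probability tending to one.*
2. *For every deterministic sequence $h=h^{(N)}\in\mathbb K^I$ with $\|h\|_{\mathbb K}\le M_1$ and $\sum_{i\in\mathcal S}\|C^{1/2}h_i\|^2\ge M_2>0$,*

$$\frac{\sqrt N\langle\hat\beta-\beta^\star,h\rangle}{\sigma_N}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad \sigma_N^2=\sum_{i,j\in\mathcal S}(\hat\Sigma_{11}^{-1})_{ij}\langle C^{1/2}h_i,C^{1/2}h_j\rangle .$$

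The original proof appears to intend the Euclidean operator norm in Assumption 2.4. Under that reading, a hypothesis such as (b) or (c) cannot be omitted. We show this with a three-predictor design of the kind used by Zhao and Yu (2006).

**Example 1 (Euclidean operator norm)** Let $\mathbb H=\mathbb R$, $K=C=1$, $\beta^\star=(1,1,0)$ and $\lambda=N^{-3/4}$. Take standardized columns with $x_1^\top x_2=N/2$ and $x_3=(x_1+x_2)/\sqrt3$. Then $\hat\Sigma_{11}$ has eigenvalues $1/2$ and $3/2$, and $\hat\Sigma_{21}\hat\Sigma_{11}^{-1}=(1,1)/\sqrt3$ has Euclidean norm $\sqrt{2/3}<1$. So Assumptions 1 and 2 hold in that norm.

Let $\mu>0$ be arbitrary and put $c_i=N^{-1}x_i^\top(Y-\mathbf X\tilde\beta)$. Minimality in each coordinate gives $|c_i|\le\mu$, with $c_i=\mu\operatorname{sign}(\tilde\beta_i)$ when $\tilde\beta_i\neq0$. Also $c_3=(c_1+c_2)/\sqrt3$.

Suppose that $\tilde\beta_1\tilde\beta_2\ne0$. Equal signs would give $|c_3|>\mu$, so $c_2=-c_1$. Then $c_3=0$, and hence $\tilde\beta_3=0$. The least squares coefficients of $Y$ on $x_1,x_2$ are therefore

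$$(\tilde\beta_1,\tilde\beta_2)+(c_1,c_2)\hat\Sigma_{11}^{-1}=(\tilde\beta_1+2c_1,\ \tilde\beta_2+2c_2),$$

and they have opposite signs. Since both converge in probability to $1$, we conclude that $P(\tilde\beta_1\tilde\beta_2\neq0)\to0$. With probability tending to one, a true predictor thus receives an infinite weight and is dropped by FLAME, however FSL is tuned.

Our method also gives the strong oracle property, the second theorem of Parodi and Reimherr. Define the oracle estimate by $\hat\beta_O=\big((\mathbf X_1^\top\mathbf X_1)^{-1}\mathbf X_1^\top Y,\,0\big)$.

**Theorem 2** *In the setting of Theorem 1, let $I_0$ be fixed and let $C$ vanish on the null space of $K$. Suppose that, for fixed $\delta>0$ and $B<\infty$,*

$$\max_{i\in\mathcal S}\sum_j\frac{\langle\beta_i^\star,v_j\rangle^2}{\theta_j^{1+\delta}}\le B\qquad\text{and}\qquad\lambda\ll b_N\,N^{-\frac12\left(1+\frac1{1+\delta}\right)}.$$

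*Then $\sqrt N\|\hat\beta-\hat\beta_O\|=o_P(1)$.*

The condition on $C$ is automatic when $K$ is strictly positive definite. It is also necessary. Without it, $\sqrt N\hat\beta_O$ has a component in the null space of $K$ whose variance stays away from zero, whereas $\hat\beta$ has no component there.

## References

Barber, R. F., Reimherr, M. and Schill, T. (2017) The function-on-scalar LASSO with applications to longitudinal GWAS. *Electronic Journal of Statistics*, **11**, 1351–1389.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, **37**, 1705–1732.

Fan, Z. and Reimherr, M. (2017) High-dimensional adaptive function-on-scalar regression. *Econometrics and Statistics*, **1**, 167–183.

Mirshani, A. and Reimherr, M. (2019) Adaptive function-on-scalar regression with a smoothing elastic net. *arXiv:1905.09881*.

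Parodi, A. and Reimherr, M. (2018) Simultaneous variable selection and smoothing for high-dimensional function-on-scalar regression. *Electronic Journal of Statistics*, **12**, 4602–4639. The title of the preprint begins with "FLAME".

Tropp, J. A. (2004) Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, **50**, 2231–2242.

Tropp, J. A. (2006) Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Transactions on Information Theory*, **52**, 1030–1051.

van de Geer, S. and Bühlmann, P. (2009) On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, **3**, 1360–1392.

van de Geer, S., Bühlmann, P. and Zhou, S. (2011) The adaptive and the thresholded Lasso for potentially misspecified models. *Electronic Journal of Statistics*, **5**, 688–749.

Zhao, P. and Yu, B. (2006) On model selection consistency of Lasso. *Journal of Machine Learning Research*, **7**, 2541–2563.

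Zhou, S., van de Geer, S. and Bühlmann, P. (2009) Adaptive Lasso for high dimensional regression and Gaussian graphical modeling. *arXiv:0903.2515*.

# Supplemental Material

## A Comparison Inequalities for FLAME

Regress the null predictors on the true ones:

$$\mathbf X_2=\mathbf X_1A+Z,\qquad A=(\hat\Sigma_{21}\hat\Sigma_{11}^{-1})^\top,\qquad Z^\top\mathbf X_1=0 .$$

For $j\notin\mathcal S$, write $a_j=(a_{ij})_{i\in\mathcal S}$ and $z_j$ for the corresponding columns of $A$ and $Z$. Let $\eta$ be the largest $\mathbb H$-norm among the $2I$ elements

$$(\hat\beta_O-\beta^\star)_i\ \ (i\in\mathcal S),\qquad N^{-1}z_j^\top\varepsilon\ \ (j\notin\mathcal S),\qquad N^{-1}x_i^\top\varepsilon\ \ (i\le I).$$

**Lemma 1** *Let $\hat\beta$ minimize (1), where the $\lambda_i\in(0,\infty]$ are finite on $\mathcal S$ and satisfy*

$$\lambda_j>\eta+\sum_{i\in\mathcal S}|a_{ij}|\lambda_i\qquad\text{for all }j\notin\mathcal S.\tag{3}$$

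*Then $\hat\beta_{\mathcal S^c}=0$ and, with $\lambda_{\mathcal S}=(\lambda_i)_{i\in\mathcal S}$,*

$$|\langle\hat\beta-\hat\beta_O,h\rangle|\le\nu\,|\lambda_{\mathcal S}|\,\|h\|_{\mathbb K}\qquad\text{for all }h\in\mathbb K^I.$$

*The same holds with $\mathbb K$ replaced by $\mathbb H$ throughout.*

**Proof** The first competitor is $\beta'=(\hat\beta_{\mathcal S}+A\hat\beta_{\mathcal S^c},\,0)$. Since $\mathbf X\hat\beta=\mathbf X\beta'+Z\hat\beta_{\mathcal S^c}$ and $Z^\top(Y-\mathbf X\beta')=Z^\top\varepsilon$, we have

$$\|Y-\mathbf X\hat\beta\|^2\ge\|Y-\mathbf X\beta'\|^2-2\langle Z^\top\varepsilon,\hat\beta_{\mathcal S^c}\rangle .$$

Here and throughout the supplement, including the statement of this lemma, $K$ is normalized so that $\theta_1=1$. This changes $\lambda$, $b_N$, $M_1$ and $B$ only by constant factors, and it ensures $\|x\|\le\|x\|_{\mathbb K}$. Applying the triangle inequality to the penalty of $\beta'$ now gives

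$$0\ge L(\hat\beta)-L(\beta')\ge\sum_{j\notin\mathcal S}\Big(\lambda_j-\eta-\sum_{i\in\mathcal S}|a_{ij}|\lambda_i\Big)\|\hat\beta_j\|_{\mathbb K}.$$

By (3), $\hat\beta_{\mathcal S^c}=0$.

The second competitor is $\hat\beta+tg$, where $g=(\hat\Sigma_{11}^{-1}h_{\mathcal S},\,0)$ and $t\in\mathbb R$. Because $\hat\beta_{\mathcal S^c}=0$, we have $N^{-1}\langle\mathbf X\hat\beta-Y,\mathbf Xg\rangle=\langle\hat\beta-\hat\beta_O,h\rangle$. The triangle and Cauchy–Schwarz inequalities give

$$0\le L(\hat\beta+tg)-L(\hat\beta)\le t\langle\hat\beta-\hat\beta_O,h\rangle+\frac{t^2}{2N}\|\mathbf Xg\|^2+|t|\,|\lambda_{\mathcal S}|\,\|g\|_{\mathbb K}.$$

Divide by $|t|$, let $t\to0$ from each side, and use $\|g\|_{\mathbb K}\le\nu\|h\|_{\mathbb K}$. The argument with $\mathbb H$ in place of $\mathbb K$ is identical. ∎

## B Proofs

We need one standard tail bound.

**Lemma 2** *For $t>0$,*

$$P(\eta\ge t)\le3I\exp\Big(-\frac{Nt^2}{4\nu\operatorname{tr}C}\Big).$$

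*In particular, $\eta=O_P(\zeta)$.*

**Proof** Each of the $2I$ elements defining $\eta$ is $c^\top\varepsilon$ for a deterministic $c\in\mathbb R^N$, and so has the law of $|c|\varepsilon_1$. The values of $|c|^2$ are $(\hat\Sigma_{11}^{-1})_{ii}/N$, $|z_j|^2/N^2$ and $1/N$, all at most $\nu/N$.

In an eigenbasis of $C$, the ratio $\|\varepsilon_1\|^2/\operatorname{tr}C$ is a convex combination of $\chi_1^2$ variables. By Jensen's inequality,

$$\mathrm E\exp\big(\|\varepsilon_1\|^2/(4\operatorname{tr}C)\big)\le \mathrm E\,e^{\chi_1^2/4}=\sqrt2 .$$

Now apply Markov's inequality and a union bound. ∎

### Proof of Theorem 1.1

**Step 1: the preliminary estimate.** We claim that

$$d:=\max_{i\le I}\|\tilde\beta_i-\beta_i^\star\|=o_P(m_N).\tag{4}$$

In case (c) this holds because $\sqrt{I_0}\,\zeta\ll m_N$.

Otherwise, put $\kappa=1-\phi$ in case (a) and $\kappa=1/2$ in case (b), and take $c_0=\sqrt{8\nu\operatorname{tr}C}/\kappa$. By Lemma 2 and (2), $P(\eta\ge\kappa\mu)\le3\exp(-N\mu^2/c_0^2)\to0$. By (2) again, it suffices to show that $d=O(\sqrt{I_0}\,\mu)$ on the event $\eta<\kappa\mu$.

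In case (a), condition (3) holds with all $\lambda_i=\mu$. Lemma 1, applied in $\mathbb H$, gives $\|\tilde\beta-\hat\beta_O\|\le\nu\sqrt{I_0}\,\mu$. Hence $d\le\nu\sqrt{I_0}\,\mu+\mu$.

In case (b) we use the argument of Bickel et al. (2009) and Barber et al. (2017). Put $\Delta=\tilde\beta-\beta^\star$. Comparing the FSL target function at $\tilde\beta$ and at $\beta^\star$ gives

$$\frac1N\|\mathbf X\Delta\|^2\le2\eta\sum_{i\le I}\|\Delta_i\|+2\mu\Big(\sum_{i\in\mathcal S}\|\Delta_i\|-\sum_{j\notin\mathcal S}\|\Delta_j\|\Big)\le\mu\Big(3\sum_{i\in\mathcal S}\|\Delta_i\|-\sum_{j\notin\mathcal S}\|\Delta_j\|\Big).$$

The right side is thus nonnegative, so (b) applies and yields $\alpha\|\Delta\|^2\le3\mu\sqrt{I_0}\|\Delta\|$. Hence $d\le3\sqrt{I_0}\,\mu/\alpha$, and (4) is proved.

**Step 2: the null predictors are dropped.** For $i\in\mathcal S$ we have $\|\beta_i^\star\|\ge\|K\beta_i^\star\|_{\mathbb K}\ge b_N$. By (4), $d\le b_N/2$ with probability tending to one, and then

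$$\lambda_i\le2\lambda/b_N\quad(i\in\mathcal S),\qquad\lambda_j\ge\lambda/d\quad(j\notin\mathcal S).\tag{5}$$

Since $\mathbf X_1a_j$ is an orthogonal projection of $x_j$, we have $|a_j|^2\le\nu|\mathbf X_1a_j|^2/N\le\nu$. Therefore

$$\sum_{i\in\mathcal S}|a_{ij}|\le\sqrt{\nu I_0}.\tag{6}$$

Given (5) and (6), condition (3) holds as soon as

$$\frac{d\,\eta}{\lambda}+\frac{2d\sqrt{\nu I_0}}{b_N}<1 .$$

Both terms are $o_P(1)$ by (4) and Lemma 2. So Lemma 1 applies on an event $E_N$ with $P(E_N)\to1$. On that event,

$$\hat\beta_{\mathcal S^c}=0\qquad\text{and}\qquad|\langle\hat\beta-\hat\beta_O,h\rangle|\le\rho\|h\|_{\mathbb K}\ \text{ for all }h\in\mathbb K^I,\tag{7}$$

where $\rho=2\nu\sqrt{I_0}\,\lambda/b_N$. By Assumption 2.2, $\rho\ll N^{-1/2}$.

**Step 3: the true predictors are kept.** For $i\in\mathcal S$, let $h$ have the single nonzero coordinate $h_i=K\beta_i^\star/\|K\beta_i^\star\|_{\mathbb K}$. Then $\|h\|\le\|h\|_{\mathbb K}=1$ and $\langle\beta^\star,h\rangle=\|K\beta_i^\star\|_{\mathbb K}\ge b_N$. On $E_N$, (7) gives

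$$\langle\hat\beta_i,h_i\rangle\ge b_N-\eta-\rho .$$

The right side does not depend on $i$. It is positive with probability tending to one, because $\eta+\rho=O_P(\zeta)$ and $b_N\gg\zeta$. ∎

### Proof of Theorem 1.2

The variable $\sqrt N\langle\hat\beta_O-\beta^\star,h\rangle$ is exactly $\mathcal N(0,\sigma_N^2)$, and $\sigma_N^2\ge M_2/\nu$ by Assumption 2.3. On $E_N$, by (7), it differs from $\sqrt N\langle\hat\beta-\beta^\star,h\rangle$ by at most $\sqrt N\rho M_1$, which tends to zero. Slutsky's lemma completes the proof. ∎

### Proof of Theorem 2

Like Parodi and Reimherr, we split the spectrum of $K$ in two. The hypothesis on $\lambda$ says that $N\rho^2\ll N^{-1/(1+\delta)}$, so we may choose $\tau$ with

$$N\rho^2\ll\tau\ll N^{-1/(1+\delta)}.$$

Let $\Pi$ project each coordinate onto the span of $\{v_j:\theta_j>\tau\}$, and let $\Pi^\perp$ be the complementary projection. We work on $E_N$ and put $u=\hat\beta-\hat\beta_O$.

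Taking $h=\Pi u$ in (7) gives $\|\Pi u\|^2\le\rho\|\Pi u\|_{\mathbb K}\le\rho\tau^{-1/2}\|\Pi u\|$. Thus $N\|\Pi u\|^2\le N\rho^2/\tau\to0$.

For the remaining part we use a third competitor, $\Pi\hat\beta$, whose penalty is at most that of $\hat\beta$. Every $\beta$ supported on $\mathcal S$ satisfies

$$\|Y-\mathbf X\beta\|^2=\|Y-\mathbf X\hat\beta_O\|^2+\|\mathbf X\Pi(\beta-\hat\beta_O)\|^2+\|\mathbf X\Pi^\perp(\beta-\hat\beta_O)\|^2 .$$

So $L(\hat\beta)\le L(\Pi\hat\beta)$ implies $\|\mathbf X\Pi^\perp u\|\le\|\mathbf X\Pi^\perp\hat\beta_O\|$. By Assumption 2.3, $\|\Pi^\perp u\|\le\nu\|\Pi^\perp\hat\beta_O\|$. Finally,

$$N\,\mathrm E\|\Pi^\perp\hat\beta_O\|^2\le I_0BN\tau^{1+\delta}+I_0\nu\sum_{j:\,\theta_j\le\tau}\langle Cv_j,v_j\rangle .$$

The first term tends to zero by the choice of $\tau$. The second tends to zero because $\tau\to0$, while $C$ has finite trace and vanishes on the null space of $K$. Hence $N\|u\|^2=o_P(1)$. ∎
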